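# A one-step proof of the convergence rate of the high-order proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Geng showed that the last iterate of the $p$th-order proximal point algorithm (PPA) solves a monotone variational inequality with accuracy $O(1/k^{p/2})$. This note proves their theorem, with the same constant and for every real $p\ge1$, by three substitutions into one inequality for a single step. The proof never compares two step lengths and never estimates the last one. The rate of the $p$th-order augmented Lagrangian method (ALM) follows.

## 1. Introduction

This note concerns a theorem of Gao and Geng [4], who carried the high-order proximal point method studied by Nesterov [8] over to variational inequalities. Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\Omega\to\mathbb R^n$ be monotone. The problem $\mathrm{VI}(\Omega,F)$ asks for $x^*\in\Omega$ with

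$$
(x-x^*)^TF(x^*)\ge0,\qquad\forall x\in\Omega. \tag{1.1}
$$

The $p$th-order PPA multiplies the usual proximal term $x^{k+1}-x^k$ by $\|x^{k+1}-x^k\|^{p-1}$. The main theorem of [4] bounds the error of $x^{k+1}$ by $\|x^0-x^*\|^p/(\lambda(k+1)^{p/2})$, where $\lambda$ is the proximal parameter.

The simplest earlier proof known to us is the one in [4]. It follows the pattern of Brézis and Lions [2, Proposition 8] for the ordinary PPA, which He and Yuan [7] also used for splitting methods. With $s_k=\|x^{k+1}-x^k\|$, it first establishes two lemmas,

$$
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-s_k^2
\qquad\text{and}\qquad s_k\le s_{k-1}. \tag{1.2}
$$

It then combines them into an upper bound for $s_k$, and finally converts that bound into an error bound. Using the potential $\|x^k-x^*\|^2+ks_{k-1}^2$ shortens the combination, but keeps both lemmas and the conversion. For $p=1$, Gu and Yang [6] obtained the optimal constant by a longer semidefinite argument; see also [10].

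Here we fix the target accuracy first and argue backward. If a step ends at a point that misses the target, then it began at such a point, and it reduced the squared distance to $x^*$ by more than a fixed amount. This cannot happen $k+1$ times. The saving is that one calculation does the work of both the second lemma in (1.2) and the final conversion.

The ingredients have precedents. The expansion of the squared distance is the standard one behind the first lemma in (1.2). Passing inaccuracy back to the previous iterate is a fixed-level form of the classical fact that a resolvent step does not increase the least-norm residual [1, Proposition 2.6]. Related facts appear in [3] for the extragradient method and in [9, Corollary 2.7] for the ball-proximal method. Counting fixed decreases of the squared distance is how Gruntkowska, Li, Rane and Richtárik [5, Theorem 8.1] prove finite termination of the latter method in convex minimization. Our contribution is the shorter argument obtained by combining these ideas. None of the cited results is assumed.

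Section 2 fixes the notation. Section 3 contains the proof and compares it with the earlier one. Section 4 applies it to the ALM.

## 2. Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean norm, and read $\|d\|^{p-1}d$ as $0$ when $d=0$. Monotonicity of $F$ means

$$
(x-y)^TF(x)\ge(x-y)^TF(y),\qquad\forall x,y\in\Omega. \tag{2.1}
$$

For $y\in\Omega$, put $B(y)=\{x\in\Omega:\|x-y\|\le1\}$. As in [4], we assume that (1.1) has a solution, and $x^*$ denotes any solution.

## 3. Convergence analysis of the pth-order PPA

**Algorithm 3.1** ($p$th-order PPA [4]). Choose $x^0\in\mathbb R^n$, $\lambda>0$ and $p\ge1$. For $t=0,1,2,\dots$, take $x^{t+1}\in\Omega$ such that

$$
(x-x^{t+1})^T\big[\lambda F(x^{t+1})+\|x^{t+1}-x^t\|^{p-1}(x^{t+1}-x^t)\big]\ge0,\qquad\forall x\in\Omega. \tag{3.1}
$$

Given $\rho\ge0$, call a point $y\in\Omega$ *bad* if some $x\in\Omega$, called a *witness*, satisfies

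$$
\lambda(x-y)^TF(y)<-\rho^p\|x-y\|.
$$

**Lemma 3.1.** *Suppose that a step of Algorithm 3.1 leads from $u$ to a bad point $v$. Then $\|u-x^*\|^2>\|v-x^*\|^2+\rho^2$. If $u\in\Omega$, then $u$ is bad as well.*

*Proof.* Put $d=u-v$. By (2.1) and (3.1),

$$
\lambda(x-v)^TF(x)\ \ge\ \lambda(x-v)^TF(v)\ \ge\ \|d\|^{p-1}(x-v)^Td,\qquad\forall x\in\Omega. \tag{3.2}
$$

Take for $x$ a witness for $v$. The middle term is less than $-\rho^p\|x-v\|$, and the right term is at least $-\|d\|^p\|x-v\|$ by the Cauchy–Schwarz inequality. Hence $\|d\|>\rho$.

Take $x=x^*$. The left term is nonpositive by (1.1), so $(v-x^*)^Td\ge0$. Therefore

$$
\|u-x^*\|^2=\|(v-x^*)+d\|^2>\|v-x^*\|^2+\rho^2 .
$$

If $u\in\Omega$, take $x=u$. Then $\lambda(v-u)^TF(u)\le-\|d\|^{p+1}<-\rho^p\|v-u\|$, so $u$ is bad, with witness $v$. $\square$

The theorem of Gao and Geng follows by counting.

**Theorem 3.2.** *Every sequence produced by Algorithm 3.1 satisfies, for all $k\ge0$,*

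$$
(x-x^{k+1})^TF(x^{k+1})\ge-\frac1\lambda\,\frac{\|x^0-x^*\|^p}{(k+1)^{p/2}}\,\|x-x^{k+1}\|,\qquad\forall x\in\Omega. \tag{3.3}
$$

*In particular,*

$$
(x-x^{k+1})^TF(x^{k+1})\ge-\frac1\lambda\,\frac{\|x^0-x^*\|^p}{(k+1)^{p/2}},\qquad\forall x\in B(x^{k+1}). \tag{3.4}
$$

*Proof.* Let $\rho=\|x^0-x^*\|/\sqrt{k+1}$. If (3.3) fails, then $x^{k+1}$ is bad. By Lemma 3.1, so are $x^k,\dots,x^1$, and each of the $k+1$ steps lowers the squared distance to $x^*$ by more than $\rho^2$. Thus $\|x^0-x^*\|^2>(k+1)\rho^2$, contrary to the choice of $\rho$. $\square$

**Remark 3.3** (Comparison). The earlier proof is already short, so we record exactly what has been removed.

| | Proof through (1.2) | Proof above |
|---|---|---|
| Substitutions into the step inequality (3.1) | 4 | 3 |
| Steps whose inequalities (3.1) must be combined in one estimate | 2 | 1 |
| Uses of Cauchy–Schwarz | 2 | 1 |
| Cancellations that require a separate zero-step case | 2 | 0 |
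| Monotonicity of the step lengths | needed | not used |
| Upper bound for the last step, then conversion to an error bound | needed | not used |

Zero steps do not arise because $\|d\|>\rho\ge0$ whenever the lemma applies. The cases $x^0=x^*$ and $x^0\notin\Omega$ are covered as written.

**Remark 3.4** (What remains). Both proofs use monotonicity between consecutive iterates and between an iterate and $x^*$. Neither use can simply be dropped. To see this, take $n=1$, $\lambda=1$ and $x^*=0$.

- Let $\Omega=[0,\infty)$, and let $F\ge0$ satisfy $F(0)=0$, $F(1)=8^p$ and $F(9)=1$. Then (2.1) holds for every pair containing $x^*$. The iterates $10,9,1$ obey (3.1), but (3.4) fails for $k=1$ and $x=0$, because $8>10/\sqrt2$.
- Let $\Omega=\mathbb R$ and $F(x)=|2x|^p$. The iterates $1,-1$ obey (3.1), and (2.1) holds for this pair. But (3.4) fails for $k=0$ and $x=-2$.

**Remark 3.5** (Set-valued mappings). The proof evaluates $F$ only at $x^1,\dots,x^{k+1}$ and $x^*$. It therefore applies to a set-valued monotone mapping, which may be empty at other points. One reads $F(x^t)$ as the element used in the step that produces $x^t$, and $F(x^*)$ as an element satisfying (1.1).

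## 4. Application to linearly constrained convex optimization

Consider the problem $\min\{f(x):Ax=b,\ x\in\mathcal X\}$, where $f:\mathbb R^n\to\mathbb R$ is convex, $\mathcal X$ is closed and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Its Lagrangian is $L(x,\mu)=f(x)+\mu^T(Ax-b)$. For $\beta>0$, the $p$th-order ALM of [4] is

$$
\begin{cases}
x^{t+1}\in\arg\min\limits_{x\in\mathcal X}\Big\{L(x,\mu^t)+\dfrac{\beta^{1/p}}{1+1/p}\|Ax-b\|^{1+1/p}\Big\},\\[2mm]
\mu^{t+1}=\mu^t+\beta^{1/p}\,i_p(Ax^{t+1}-b).
\end{cases} \tag{4.1}
$$

Here $i_p(z)=z/\|z\|^{1-1/p}$, with $i_p(0)=0$, is the gradient of $\|z\|^{1+1/p}/(1+1/p)$.

Gao and Geng identify (4.1) with a proximal iteration for the dual problem, and state that it has the same rate as the PPA. We include the deduction for completeness.

**Theorem 4.1.** *If $(x^*,\mu^*)$ is a saddle point of $L$ on $\mathcal X\times\mathbb R^m$, then the iterates (4.1) satisfy*

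$$
\|Ax^{k+1}-b\|\le\frac1\beta\,\frac{\|\mu^0-\mu^*\|^p}{(k+1)^{p/2}},\qquad k\ge0.
$$

*Proof.* Define

$$
G(\mu)=\{b-Ax:\ x\text{ minimizes }L(\cdot,\mu)\text{ over }\mathcal X\}.
$$

Let $x$ and $x'$ be minimizers for $\mu$ and $\mu'$. Adding $L(x,\mu)\le L(x',\mu)$ and $L(x',\mu')\le L(x,\mu')$ gives $(\mu-\mu')^T(Ax'-Ax)\ge0$. Thus $G$ is monotone. The saddle point property gives $0\in G(\mu^*)$.

The objective in (4.1) is $f$ plus a differentiable convex function whose gradient at $x^{t+1}$ is $A^T\mu^{t+1}$. By the first-order optimality condition, $x^{t+1}$ minimizes $L(\cdot,\mu^{t+1})$ over $\mathcal X$. Hence $g^{t+1}:=b-Ax^{t+1}$ lies in $G(\mu^{t+1})$. The multiplier update can be written as

$$
\beta g^{t+1}+\|\mu^{t+1}-\mu^t\|^{p-1}(\mu^{t+1}-\mu^t)=0.
$$

So the multipliers follow Algorithm 3.1 for $G$, with $\Omega=\mathbb R^m$ and $\lambda=\beta$. By Remark 3.5, inequality (3.3) applies. Testing it at $\mu^{k+1}-g^{k+1}$ gives the claim. $\square$

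## 5. Conclusion

The $O(1/k^{p/2})$ bound of Gao and Geng follows from one fact about a single step: a bad iterate is itself a witness that its predecessor is bad, and that predecessor is farther from the solution by a fixed amount in squared distance. The hypotheses and the constant are those of [4]. The lemma on monotone step lengths and the separate passage from step length to error are no longer needed.
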